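\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Bounds for Standard Errors by Demeaning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simple, self-contained proof of the sharp bounds of Cha, Sasaki, and Tan on the standard error of an estimator that combines moments with unknown correlations.
The substantive step is to show that the sampling errors can cancel exactly when no moment dominates.
This step is usually settled by constructing a polygon with given side lengths.
We replace that construction with one variance calculation: if independent variables have variances $1/(1-2q_j)$, then their deviations from their $q$-weighted mean all have the same variance.
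The calculation also gives the best-case correlation matrix in closed form, and attains every standard error strictly between the bounds with a nonsingular correlation matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an estimator draws its moments from several data sets, the variance of each moment is usually available while the correlations between them are not.
The standard error of the estimator can then only be bounded.

\citet{cocci} obtain the sharp upper bound, and the main theorem of \citet[Theorem 3.1]{cst} adds the sharp lower bound.
That the bounds hold is a consequence of the triangle inequality.
The difficulty is to show that the standard error can equal zero when every moment contributes a share $q_j<1/2$ of the upper bound.
For this, \citet{cst} cite the existence of a closed planar polygon with prescribed sides \citep[Lemma 1]{km}, and convert its angles into Gaussian errors.

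We prove the theorem without a polygon.
The errors to be constructed must have the right variances, and they must cancel.
A polygon argument fixes the variances and then works to obtain cancellation.
We start from variables that cancel automatically, namely the deviations of independent variables $\varepsilon_j$ from their weighted mean $\bar\varepsilon=\sum_k q_k\varepsilon_k$.
Their variances are
\begin{equation}\label{eq:key}
\Var(\varepsilon_j-\bar\varepsilon)=(1-2q_j)\Var(\varepsilon_j)+\Var(\bar\varepsilon).
\end{equation}
The choice $\Var(\varepsilon_j)=1/(1-2q_j)$ makes these equal, so a single constant standardizes all the deviations and preserves the cancellation.
This is the entire construction.
The hypothesis $q_j<1/2$ serves only to make the chosen variances positive and finite.

The cancellation criterion has a history outside econometrics.
As a description of the null vectors of correlation matrices, it goes back to \citet{ledermann} and \citet{dp}; see \citet[Theorem 3.4]{scpw}.
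As a condition for normal variables to have a constant sum, it appears in \citet[Proposition 2.4]{wpy}; see also \citet{yz}.
The closest earlier construction that we know is in \citet[Theorem 4.2]{scpw}.
They also project a diagonal covariance matrix and tune its entries, but their projection is orthogonal and their hypothesis is stronger.
Identity \eqref{eq:key} is a standard formula for a residual variance.
Such formulas underlie the estimation of heteroskedastic variances \citep{rao}, and the factors $1/(1-2q_j)$ are familiar from unequal-probability sampling \citep{brewer} and meta-analysis \citep{hartung}.
Our contribution is to use this identity to prove sharpness, a use that we have not seen elsewhere.

Section~\ref{sec:framework} sets up the problem.
Section~\ref{sec:bounds} states the theorem and compares the proof with earlier ones.
Section~\ref{sec:structures} records two by-products, and Section~\ref{sec:summary} summarizes.
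The appendix contains the proofs, which rely on none of the results cited above.

\section{The Framework}\label{sec:framework}

We adopt the setting and notation of \citet{cst}.
An estimator of a scalar parameter $\varphi(\theta)$ depends on $p$ estimated moments $\hat\mu$ through
\begin{equation}\label{eq:framework}
\varphi(\hat\theta)-\varphi(\theta)=\ell'(\hat\mu-\mu)+o_p(n^{-1/2}),
\qquad
\sqrt n(\hat\mu-\mu)\overset{d}{\to}N(0,\Sigma).
\end{equation}
Its asymptotic variance is therefore $\sigma^2=\ell'\Sigma\ell$.
The loading vector $\ell\in\mathbb R^p$ and the marginal standard deviations $s_1,\dots,s_p\ge0$ are given.
Call $\Sigma$ \emph{admissible} if it is symmetric and positive semidefinite with $\Sigma_{jj}=s_j^2$ for every $j$.
A bound on $\sigma$ is \emph{sharp} if all admissible matrices satisfy it and one of them attains it.

Denote the contribution of moment $j$, the total contribution, and (when $L>0$) the share of moment $j$ by
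\[
z_j=|\ell_j|s_j,\qquad L=\sum_{j=1}^p z_j,\qquad q_j=z_j/L.
\]

\section{Explicit Sharp Bounds}\label{sec:bounds}

The result to be proved is the following.

\begin{thm}[\citealp{cst}, Theorem 3.1]\label{thm:main}
In the framework \eqref{eq:framework}, the minimum and the maximum of $\sigma$ over all admissible $\Sigma$ are
\[
\underline\sigma=\max\Bigl\{\max_m\Bigl\{|\ell_m|s_m-\sum_{j\ne m}|\ell_j|s_j\Bigr\},\,0\Bigr\}
\qquad\text{and}\qquad
\overline\sigma=\sum_{j=1}^p|\ell_j|s_j .
\]
\end{thm}

\noindent
Appendix~\ref{app:main} gives the proof in full.

The triangle inequality and the two perfectly correlated configurations in that proof are the same as in \citet{cst}.
The new part is the case $\max_jq_j<1/2$.
To see what is saved, consider the shortest routes known to us for proving the polygon lemma that this case would otherwise require.
\begin{enumerate}
\item \emph{Reduction to a triangle.}
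Locate the term at which the partial sums of the $z_j$ cross $L/2$, and merge the terms on each side of it.
Check that the three resulting lengths satisfy the triangle inequalities, and construct the triangle.
This is the ``two kinks'' argument for robot arms; see \citet[Section 2.2]{orourke}.
\item \emph{Induction.}
Replace two sides by a suitable diagonal, check that the shorter list still satisfies the hypothesis, and attach a triangle to the smaller polygon.
\citet[Section 7]{izumi} gives an inductive construction that also controls the dimension.
\item \emph{Continuity.}
Sort the lengths, and bound an alternating sum of the smaller ones by the largest.
Then unfold the smaller ones and apply the intermediate value theorem.
See \citet[Section 2]{bbh} for an argument of this type.
\end{enumerate}
These arguments are elementary, but each has three stages: it selects an arrangement of the lengths, proves an auxiliary inequality for that arrangement, and then solves a triangle or invokes continuity.
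Demeaning has none of these stages.
One formula, symmetric in the moments, covers every $p$ and every vector of shares below $1/2$, and it is verified by expanding one square.

\section{Correlation Structures from Demeaning}\label{sec:structures}

This section draws two further conclusions from the construction.
Neither is needed for Theorem~\ref{thm:main}.

\subsection{Standard errors between the bounds}

\citet[Proposition 4.1]{cst} show by convexity that $\sigma$ can take any value between its bounds.
Treating the desired value as the contribution of one additional moment gives an explicit and nonsingular solution.

\begin{prop}\label{prop:range}
If $\underline\sigma<t<\overline\sigma$, then there is a positive definite correlation matrix $R$ such that $\Sigma=(s_iR_{ij}s_j)_{i,j}$ yields $\sigma=t$.
\end{prop}

\noindent
Appendix~\ref{app:range} gives the proof.
The geometric counterpart of this statement, the existence of a closed polygon spanning the largest possible dimension, is known \citep{izumi,bbh}.

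\subsection{Illustration: a best-case matrix in closed form}

Suppose that $\max_jq_j<1/2$, and put $d_j=1/(1-2q_j)$ and $c=1+\sum_kq_k^2d_k$.
The standardized deviations $u_j=(\varepsilon_j-\bar\varepsilon)/\sqrt c$ satisfy $\Var(u_i-u_j)=(d_i+d_j)/c$ for $i\neq j$.
Their correlation matrix $T$ therefore has entries
\begin{equation}\label{eq:T}
T_{ij}=1-\frac{d_i+d_j}{2c}\qquad(i\ne j).
\end{equation}
Best-case correlations of the moments are obtained by changing the sign of row and column $j$ whenever $\ell_j<0$.
For example, with four contributions $z=(1,2,3,4)'$, formula \eqref{eq:T} gives
\[
T=\frac1{101}
\begin{pmatrix}
101&31&11&-49\\
31&101&1&-59\\
11&1&101&-79\\
-49&-59&-79&101
\end{pmatrix},
\qquad Tz=0.
\]

In matrix form, $T=c^{-1}P\diag(d)P'$, where $P=I-\mathbf 1q'$ projects onto the hyperplane $z^\perp$ along the vector of ones.
\citet{scpw} use the same form with the orthogonal projection.
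Their theorem covers null spaces of any dimension, but for a single null vector $z$ it assumes $2\max_jz_j^2<\sum_jz_j^2$, which fails in this example.
Projecting along $\mathbf 1$ makes the last term of \eqref{eq:key} common to all $j$.
This is why the variances can be chosen one at a time, all the way up to the sharp threshold.

\section{Summary and Discussion}\label{sec:summary}

The sharp bounds under known marginal variances follow from the triangle inequality and the formula for the variance of a demeaned variable.
In this proof, the threshold of one half for exact cancellation comes from the factor $2$ in the cross term of a square.
The argument concerns the case in which all correlations are unrestricted.
When some are known, the matrix \eqref{eq:T} need not respect them, and the semidefinite program of \citet[Section 5]{cst} remains the appropriate tool.

\appendix
\section*{Appendix}
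\section{Proofs}

All random variables below have mean zero, and $\|Y\|=\Var(Y)^{1/2}$ is the $L^2$ norm.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Choose signs $\eta_j\in\{-1,1\}$ with $\eta_j\ell_j=|\ell_j|$.
The admissible matrices are exactly the covariance matrices of the vectors $(\eta_js_ju_j)_{j=1}^p$ in which every $u_j$ has variance one.
(Given $\Sigma$, take $X\sim N(0,\Sigma)$ and $u_j=\eta_jX_j/s_j$; if $s_j=0$, any $u_j$ of variance one will do.)
The possible values of $\sigma$ are thus the values of
\[
\sigma=\Bigl\|\sum_{j=1}^pz_ju_j\Bigr\|
\qquad\text{with}\qquad\|u_1\|=\dots=\|u_p\|=1.
\]
Let $z_m=\max_jz_j$, so that $\underline\sigma=\max\{2z_m-L,0\}$ and $\overline\sigma=L$.
The triangle inequality gives $z_m-(L-z_m)\le\sigma\le L$.
Since also $\sigma\geq0$, both bounds hold.
Taking all the $u_j$ equal attains $\overline\sigma$.
If $2z_m\ge L$, taking $u_j=-u_m$ for all $j\ne m$ attains $\underline\sigma$.

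If $2z_m<L$, then every $q_j=z_j/L$ is less than $1/2$.
Take independent $\varepsilon_j\sim N\bigl(0,1/(1-2q_j)\bigr)$, and let $\bar\varepsilon=\sum_kq_k\varepsilon_k$.
Since $\Cov(\varepsilon_j,\bar\varepsilon)=q_j\Var(\varepsilon_j)$,
\[
\Var(\varepsilon_j-\bar\varepsilon)
=(1-2q_j)\Var(\varepsilon_j)+\Var(\bar\varepsilon)
=1+\Var(\bar\varepsilon)=:c
\]
for every $j$.
Hence each $u_j=(\varepsilon_j-\bar\varepsilon)/\sqrt c$ has variance one, and
\[
\sum_{j=1}^pz_ju_j=\frac{L\bar\varepsilon-L\bar\varepsilon}{\sqrt c}=0.
\]
This attains $\underline\sigma=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:range}}\label{app:range}

\begin{proof}
Put $z_0=t>0$.
Because $2z_m-L<t<L$, each of the $p+1$ shares $q_j=z_j/(L+t)$, $j=0,\dots,p$, is less than $1/2$.
Applied to these shares, the last paragraph of Appendix~\ref{app:main} gives variables $u_j=(\varepsilon_j-\bar\varepsilon)/\sqrt c$ of variance one with $\sum_{j=1}^pz_ju_j=-tu_0$.
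The correlation matrix $R$ of $(\eta_ju_j)_{j=1}^p$ therefore yields $\sigma=t$.

To see that $R$ is nonsingular, suppose that $\sum_{j=1}^pa_j(\varepsilon_j-\bar\varepsilon)=0$.
By independence, the coefficient of each of $\varepsilon_0,\dots,\varepsilon_p$ must vanish.
The coefficient of $\varepsilon_0$ is $-q_0\sum_ja_j$, so $\sum_ja_j=0$.
The coefficient of $\varepsilon_j$ is then $a_j$, so $a_j=0$ for $j=1,\dots,p$.
\end{proof}

\end{document}
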